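\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{\Large\bf Polynomial Error Amplification in the Asynchronous Heat Scheme under Arbitrary Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous finite difference schemes let each processing element (PE) advance with outdated values from its neighbors. In the explicit scheme for the one-dimensional heat equation with mesh ratio $0<r\le 1/2$, the maximum norm of the buffered error never increases. We ask whether its Euclidean norm is also stable, uniformly in the number $N$ of PEs. It is for constant delays and, in mean square, for delays that are i.i.d.\ in time. We prove that it is not under arbitrary bounded delays, however small $r$ is, and even if messages arrive in order.

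Fix $r$, the buffer length $q\ge2$, the number $n$ of grid points per PE, and $1\le p<\infty$. The worst-case amplification of the $p$th power of the $\ell^p$ norm is $N^{\gamma_p+o(1)}$. The exponent is positive and depends on $r,q,n$ only through $\nu=2r(q-1)/n$. It tends to its largest possible value $1$ as $\nu\to\infty$. As $\nu\to0$, the Euclidean exponent satisfies $(1-o(1))\nu^2/(4\pi)\le\gamma_2\le\nu^2/8$, which determines it within a factor $\pi/2$.
\end{abstract}

\section{Introduction}

On a machine with very many processors, waiting for neighboring data can dominate the cost of a time step. Asynchronous schemes avoid the wait by computing with the latest value received \cite{donzis}. Lee, Bhattacharya, and Gupta \cite{lbg} modeled the asynchronous heat scheme as a switched linear system, with one mode for each pattern of delays. They treated stability under arbitrary switching, starting from the maximum norm. For i.i.d.\ switching, they stated Euclidean bounds of the form $\|\mathbb{E}[e(k)]\|^2\le K\rho^k\|e(0)\|^2$ on the deviation $e$ from the steady state, with $K$ unspecified. Since the framework is meant for very large $N$, a question lies between these two parts of their analysis: \emph{under arbitrary switching, how large must the constant in a Euclidean bound be as a function of $N$?}

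The analyses known to us do not address this question. The classical results use maximum norms \cite{chazan,donzis}, which give only $K=O(N)$. The energy estimates of \cite{avron,carson} concern expected errors under randomly chosen updates. Spectral calculations often take the constant maximal delay as the worst case, both for this scheme \cite{lbg} and for the asynchrony-tolerant schemes of \cite{aditya} (see \cite{kumari}). We show that no constant delay pattern detects the worst transient of the standard scheme.

Let $K_p(N)$ be the largest amplification of $\|e\|_p^p$. For fixed $0<r\le1/2$, $q\ge2$, $n\ge1$, and $1\le p<\infty$, our contributions are the following.
\begin{itemize}
\item[a)] \textit{Growth exponent.} We have $K_p(N)=N^{\gamma_p(\nu)+o(1)}$, where $\nu=2r(q-1)/n$.
\item[b)] \textit{Instability.} We have $\gamma_p(\nu)>0$ for every $\nu>0$. For $p>1$, also $\gamma_p(\nu)\ge(1-o(1))\frac{p}{p-1}\frac{\nu^2}{8\pi}$ as $\nu\to0$.
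\item[c)] \textit{Upper bound.} For $p\ge2$ and every $\nu>0$, we have $\gamma_p(\nu)\le(\sqrt{1+\nu}-1)^2/(2\sqrt{1+\nu})\le\nu^2/8$.
\end{itemize}

Several earlier ideas enter the proofs. Delays are known to modify the equation that the scheme effectively solves \cite{donzis,mittal}. Here the worst delays lead to Barenblatt's equation, whose point-source solutions decay anomalously \cite{kpv,at}. The corresponding effect for controlled martingales was studied in \cite{gpz,az}, and our comparison of the scheme with a regular solution follows the approach of Armstrong and Zeitouni \cite{az}. Their comparison concerns one self-similar solution, whereas we need it for all initial data. Moreover, point sources give no Euclidean growth for small $\nu$ (Remark~\ref{rem:large}). The closest precedents for b) are the singular parabolic measures of Fabes and Kenig \cite{fk} and Kaufman and Wu \cite{kw}, which show the qualitative failure of $L^p$ estimates for equations $w_t=a(x,t)w_{xx}$. To our knowledge, the instability of the asynchronous scheme, the existence of its exponent, and the two quadratic bounds are new.

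Section II states the problem and settles the i.i.d.\ case. Section III identifies the worst switching rule and its continuum limit. Sections IV, V, and VI prove a), b), and c), respectively. Section VII evaluates the bounds on an example, and Section VIII concludes.

\section{Problem Formulation}

\textit{Notation:} We write $\|\cdot\|_p$ for the $\ell^p$ or $L^p(\mathbb{R})$ norm, $\langle\cdot\rangle$ for the mean of a periodic function, and $*$ for convolution. Also, $y^{\pm}\triangleq\max(\pm y,0)$. In Sections III and IV, the positive constants $c,C$ depend only on $p,r,q,n$ unless a subscript indicates more, and they may change from line to line.

The grid points $1,\dots,Nn$ are divided into $N\ge3$ consecutive blocks of $n$ points, one block per PE. Fix $0<r\le1/2$ and $q\ge2$. After the steady state is subtracted, the scheme of \cite{lbg} reads
\begin{equation}
u_i(k+1)=(1-2r)u_i(k)+r\sum_{j=i\pm1}u_j\big(k-d_{ij}(k)\big),\qquad 1<i<Nn,\label{scheme}
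\end{equation}
with $u_1=u_{Nn}=0$ at all time levels. The delay $d_{ij}(k)$ is zero if $i$ and $j$ belong to the same PE. Otherwise it is any element of $\{0,\dots,q-1\}$.

The state, or buffer, $e(k)$ consists of the values at the levels $k,\dots,k-q+1$. Thus $e(k+1)=W_{\sigma_k}e(k)$, where the mode $\sigma_k$ lists the delays. For $1\le p<\infty$, define
\begin{equation}
K_p(N)\triangleq\sup_{\{\sigma_k\}}\ \sup_{k\ge0}\ \sup_{e(0)\ne0}\frac{\|e(k)\|_p^p}{\|e(0)\|_p^p},\qquad
\nu\triangleq\frac{2r(q-1)}{n},\qquad \kappa\triangleq1+\nu.
\end{equation}
Any bound $\|e(k)\|_2^2\le K\rho^k\|e(0)\|_2^2$ with $\rho\le1$ that holds for all switching sequences has $K\ge K_2(N)$.

Each $u_i(k)$ is a convex combination of the entries of $e(0)$. Hence $\|e(k)\|_\infty$ is nonincreasing, and $K_p(N)\le Nnq$. For $p'\ge p$, Jensen's inequality bounds $|u_i(k)|^{p'/p}$ by the solution with initial buffer $|e(0)|^{p'/p}$. Therefore
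\begin{equation}
K_{p'}(N)\le K_p(N)\qquad\text{for }p'\ge p.\label{mono}
\end{equation}

Under stationary independent switching, there is no growth in $N$.

\begin{proposition}\label{prop:iid}
If the modes $\sigma_k$ are i.i.d.\ with any distribution and $e(0)$ is deterministic, then $\mathbb{E}\|e(k)\|_p^p\le q\|e(0)\|_p^p$ for all $k$ and $N$. This includes every constant switching sequence.
\end{proposition}

\begin{proof}
Let $x_i(k)\triangleq\mathbb{E}|u_i(k)|^p$. Convexity and the independence of $\sigma_k$ from $e(k)$ give
\[
x_i(k+1)\le(1-2r)x_i(k)+r\sum_{j=i\pm1}\sum_{s=0}^{q-1}\mathbf{Pr}(d_{ij}=s)\,x_j(k-s).
\]
We use a weighted sum of the kind familiar from consensus with fixed delays \cite{atay}. With $i$ running over the interior points, put
\[
\Sigma(k)\triangleq\sum_ix_i(k)+r\sum_i\sum_{j=i\pm1}\sum_{s=1}^{q-1}\mathbf{Pr}(d_{ij}\ge s)\,x_j(k-s).
\]
In one step, the innermost sum changes by $x_j(k)-\sum_{s\ge0}\mathbf{Pr}(d_{ij}=s)x_j(k-s)$. Each $j$ occurs in at most two pairs $(i,j)$, so
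\[
\Sigma(k+1)-\Sigma(k)\le-2r\sum_ix_i(k)+r\sum_i\sum_{j=i\pm1}x_j(k)\le0.
\]
Since $2r\le1$, we have $\sum_ix_i(k)\le\Sigma(0)\le\|e(0)\|_p^p$. Summing over the $q$ levels proves the claim.
\end{proof}

\section{An Extremal Switching Approach}

Extend the partition into PEs periodically to $\mathbb{Z}$, and consider the \emph{extremal scheme}
\begin{equation}
y_i(k+1)=(1-2r)y_i(k)+r\sum_{j=i\pm1}\max_d\,y_j(k-d),\qquad i\in\mathbb{Z},\label{ext}
\end{equation}
where $d$ ranges over the delays allowed for the pair $(i,j)$. This recursion is order preserving and positively homogeneous. If its initial buffer is nonnegative and dominates $|e(0)|$, then $|u_i(k)|\le y_i(k)$ for every switching sequence.

Conversely, $y$ solves the linear recursion \eqref{scheme} on $\mathbb{Z}$ when $d_{ij}(k)$ is the smallest maximizing delay. The position of the latest maximum in a sliding window never moves backward. Hence the time stamps $k-d_{ij}(k)$ are nondecreasing, which means that messages arrive in order.

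The continuum counterpart of \eqref{ext} is Barenblatt's equation
\begin{equation}
w_t=\max(w_{xx},w_{xx}/\kappa),\qquad\text{equivalently}\qquad w_t+\nu\min(w_t,0)=w_{xx}.\label{bar}
\end{equation}
We use three standard facts about this convex, uniformly parabolic equation \cite{ks,wang,peng}. Their constants depend only on $\kappa$.
\begin{itemize}
\item[F1)] Every bounded, uniformly continuous $f$ is the initial value of a unique bounded solution $w(\cdot,t)=\cS_tf$. It is classical for $t>0$, and the comparison principle holds.
\item[F2)] (Evans--Krylov estimate.) There is $\alpha\in(0,1)$ with the following property. If $|w|\le M$ on $\{|x-x_0|\le\ell,\ |t-t_0|\le\ell^2\}$, then on the concentric cylinder of radius $\ell/2$ the functions $w_t,w_{xx}$ are bounded by $CM\ell^{-2}$, and their parabolic $\alpha$-H\"older seminorms are bounded by $CM\ell^{-2-\alpha}$.
\item[F3)] (Harnack inequality.) If $f\ge0$ and $L>0$, then $\cS_{2L^2}f(x)\ge c\,\cS_{L^2}f(0)$ for $|x|\le L$.
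\end{itemize}
By comparison, the semigroup $\cS_t$ is order preserving, positively homogeneous, and subadditive. It respects translations and parabolic scaling. A smooth function satisfying $b(x,t)\psi_t\le\psi_{xx}$ with $1\le b\le\kappa$ is a subsolution. The solutions $\ee^{\beta^2t}\cosh\beta x$ serve as upper barriers.

Let $\cC_\ell$ be the class of bounded positive functions $f$ on $\mathbb{R}$ such that $f(x')\le\ee^{|x-x'|/\ell}f(x)$ for all $x,x'$.

\begin{lemma}\label{lem:class}
If $f\in\cC_\ell$, then $\cS_tf\in\cC_\ell$ for all $t\ge0$, and $f/8\le\cS_tf\le8f$ for $0\le t\le\ell^2$.
\end{lemma}

\begin{proof}
The inequality $f(\cdot+h)\le\ee^{|h|/\ell}f$ is preserved by $\cS_t$. Now let $t\le\ell^2$. From $f\le2f(x)\cosh((\cdot-x)/\ell)$ we obtain $\cS_tf(x)\le2\ee f(x)$. Solutions of the heat equation are subsolutions of \eqref{bar}. Hence, for a standard Gaussian variable $\xi$, we have $\cS_tf(x)\ge f(x)\,\mathbb{E}\,\ee^{-\sqrt2|\xi|}\ge\ee^{-2}f(x)$.
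\end{proof}

The next result compares the two evolutions for much longer than the diffusion time $\ell^2$.

\begin{proposition}\label{prop:approx}
There is $\ell_*=\ell_*(r,q,n)\ge1$ such that the following holds. Let $\ell\ge\ell_*$ and $f\in\cC_\ell$, and let $y$ solve \eqref{ext} with $y_i(-d)=f(i)$ for $0\le d<q$. Then
\[
c\,\cS_{rk}f(i)\le y_i(k-d)\le C\,\cS_{rk}f(i)\qquad\text{for }i\in\mathbb{Z},\quad 0\le d<q,\quad 0\le rk\le\ell^{2+\alpha}.
\]
\end{proposition}

\begin{proof}
Put $w(\cdot,t)\triangleq\cS_{t+2\ell^2}f$ and $\eta\triangleq\ell^{-2-\alpha}$. By Lemma~\ref{lem:class}, for $t\ge0$ all values of $w$ on the cylinder of radius $\ell$ about $(x,t)$ are comparable to $\cS_tf(x)$. By F2, $|w_t|\le C\ell^{-2}w$. Also, for large $\ell$, the functions $w_t$ and $w_{xx}$ vary by $O(\eta w)$ over one stencil of the scheme.

We use a perturbed test function \cite{evans}. Let $b_i$ be the number of neighbors of $i$ that lie in another PE. This sequence has period $n$ and mean $2/n$. Hence there is an $n$-periodic sequence $\chi$ with
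\[
\chi_{i+1}-2\chi_i+\chi_{i-1}=r(q-1)b_i-\nu.
\]
Set $\zeta\triangleq\min(w_t,0)$ and $z_i(k)\triangleq w(i,rk)+\chi_i\zeta(i,rk)$. Then $z/w=1+O(\ell^{-2})$. With the right sides evaluated at $(i,rk)$,
\begin{align*}
z_i(k+1)-z_i(k)&=rw_t+O(\eta w),\\
z_{i+1}(k)-2z_i(k)+z_{i-1}(k)&=w_{xx}+\big(r(q-1)b_i-\nu\big)\zeta+O(\eta w),\\
\sum_{j=i\pm1}\Big(\max_dz_j(k-d)-z_j(k)\Big)&=-r(q-1)b_i\zeta+O(\eta w).
\end{align*}
By \eqref{bar}, the last two lines add up to $w_t+O(\eta w)$. Thus the right side of \eqref{ext}, evaluated on $z$, equals $(1+O(\eta))z_i(k+1)$.

Initially $c\le y/z\le C$. In one step, the supremum of $y/z$ over the buffer grows by at most a factor $1+C\eta$, and the infimum is multiplied by at least $1-C\eta$. There are at most $1/(r\eta)$ steps, and the claim follows.
\end{proof}

\section{Growth Exponent}

We first define an exponent for \eqref{bar} and then show that it governs the switched system. Fix $1\le p<\infty$, and let $\omega_L(x)\triangleq\ee^{-|x|/L}/(2L)$. For $L\ge1$, let $A(L)$ be the least constant such that
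\begin{equation}
(\cS_{L^2}f)^p\le A(L)\,f^p*\omega_L\quad\text{on }\mathbb{R},\qquad\text{for all }f\in\cC_1.\label{defA}
\end{equation}
It depends only on $L$, $p$, and $\nu$. By scaling, for $f\in\cC_\ell$ and $\ell'\ge\ell$,
\begin{equation}
\cS_{\ell'^2}f\le\big(A(\ell'/\ell)\,f^p*\omega_{\ell'}\big)^{1/p},\qquad\text{and the right side belongs to }\cC_{\ell'}.\label{env}
\end{equation}

\begin{lemma}\label{lem:limit}
The limit $\gamma_p(\nu)\triangleq\lim_{L\to\infty}\log A(L)/\log L$ exists and lies in $[0,1]$.
\end{lemma}

\begin{proof}
Constant functions show that $A(L)\ge1$. For $f\in\cC_1$,
\begin{equation}
f(x)^p\le C\int_x^{x+1}f^p\le CL\,\ee^{|x|/L}\,(f^p*\omega_L)(0).\label{point}
\end{equation}
The barrier $\ee^{t/L^2}\cosh(x/L)$ then gives $A(L)\le CL$.

Let $L,L'\ge2$, $f\in\cC_1$, and $g\triangleq(A(L)f^p*\omega_L)^{1/p}\in\cC_L$. By Lemma~\ref{lem:class}, $\cS_{L^2}f\le g\le8\cS_{L^2}g$. Therefore $\cS_tf\le8\cS_tg$ for $t\ge L^2$, and \eqref{env} yields
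\[
(\cS_{(LL')^2}f)^p\le8^pA(L)A(L')\,f^p*\omega_L*\omega_{LL'}.
\]
Moreover, $\omega_L*\omega_{LL'}\le\omega_{LL'}\int\omega_L(x)\ee^{|x|/(2L)}dx=2\omega_{LL'}$. Hence $x\mapsto\log(2\cdot8^pA(\ee^x))$ is subadditive and locally bounded on $[\log2,\infty)$. Fekete's lemma gives the limit.
\end{proof}

\begin{lemma}\label{lem:block}
For all large $L$, there is an exponentially decaying function $f_L\in\cC_1$ such that
\[
\cS_{2L^2}f_L\ge c\ \text{ on }[-L,L],\qquad\|f_L\|_p^p\le L^{1-\gamma_p(\nu)+o(1)}.
\]
\end{lemma}

\begin{proof}
After translating and normalizing a near-extremizer of \eqref{defA}, we obtain $f\in\cC_1$ with $\cS_{L^2}f(0)=1$ and $(f^p*\omega_L)(0)\le2/A(L)$. By \eqref{point}, $f(x)\le CL\ee^{|x|/L}$.

Put $h\triangleq3\sqrt{\log L}$. Let $f_L=f$ on $[-hL,hL]$, and let $f_L(x)=f(\pm hL)\ee^{-(|x|-hL)}$ for $\pm x>hL$. Then $f_L\in\cC_1$, $f_L\le f$, and
\[
\|f_L\|_p^p\le C\int_{-hL}^{hL}f^p\le CL\ee^h/A(L)=L^{1-\gamma_p(\nu)+o(1)}.
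\]
Since $f-f_L$ vanishes on $[-hL,hL]$, it is at most $CL\,\ee^{h-h^2/2}\cosh(hx/(2L))$. The corresponding barrier gives
\[
\cS_{L^2}(f-f_L)(0)\le CL\,\ee^{h-h^2/4}\longrightarrow0.
\]
By subadditivity, $\cS_{L^2}f_L(0)\ge1/2$ for large $L$. Now apply F3.
\end{proof}

\begin{theorem}\label{thm:exp}
Fix $0<r\le1/2$, $q\ge2$, $n\ge1$, and $1\le p<\infty$. Then
\[
\lim_{N\to\infty}\frac{\log K_p(N)}{\log N}=\gamma_p(\nu).
\]
Moreover, for each $\delta>0$ and all large $N$, an amplification of at least $N^{\gamma_p(\nu)-\delta}$ occurs within $o(N^2)$ steps, with messages arriving in order and with all levels of the initial buffer equal.
\end{theorem}

\begin{proof}
Write $\gamma=\gamma_p(\nu)$ and fix $\delta>0$.

\textit{Upper bound.} Suppose that every level of the buffer of \eqref{ext} is dominated by $f\in\cC_\ell\cap L^p$, where $\ell\ge\ell_*$. Take $k$ further steps with $rk\le\ell^{2+\alpha}$, and put $\ell'\triangleq\max(\ell,\sqrt{rk})$. We call this a stage. By Proposition~\ref{prop:approx}, together with Lemma~\ref{lem:class} if $\ell'=\ell$ and \eqref{env} otherwise, the new buffer is dominated by some $\hat f\in\cC_{\ell'}$ with
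\begin{equation}
\|\hat f\|_p^p\le C_\delta(\ell'/\ell)^{\gamma+\delta}\|f\|_p^p.\label{stage}
\end{equation}
After enlarging $\ell_*$, a stage of maximal length has $\ell'\ge\ell^{1+\alpha/3}$.

Start with $f(x)\triangleq\max_{i,d}|u_i(-d)|\,\ee^{-|x-i|/\ell_*}$, for which $\|f\|_p^p\le C\|e(0)\|_p^p$. Run stages of maximal length, stopping at the first step at which $\ell'\ge N$. At that step $\ell'\le N+1$. Every step up to this one is reached in $O(\log\log N)$ stages, the last of which may be shorter. By \eqref{stage}, its dominating function satisfies
\[
\|\hat f\|_p^p\le N^{\gamma+\delta+o(1)}\|e(0)\|_p^p.
\]
Since $\sum_i\hat f(i)^p\le C\|\hat f\|_p^p$, this bounds $\|e(k)\|_p^p$ up to the stopping step. At that step $\hat f\in\cC_N$, so $N\|\hat f\|_\infty^p\le C\|\hat f\|_p^p$. At all later steps, the maximum principle gives $\|e(k)\|_p^p\le Nnq\|\hat f\|_\infty^p$. Thus $K_p(N)\le N^{\gamma+\delta+o(1)}$.

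\textit{Lower bound.} Fix a large integer $L$, and then $\ell_0\ge\ell_*$ with $\ell_0^\alpha\ge3L^2$. Put $\ell_j\triangleq\ell_0L^j$, and let $J$ be the largest index with $\ell_J\le N/\log^2N$. Define $F_J\triangleq1$ and, for $j=J-1,\dots,0$,
\[
F_j(x)\triangleq\sup_{m\in\mathbb{Z}}F_{j+1}(m\ell_{j+1})\,f_L(x/\ell_j-mL).
\]
Each $F_j$ belongs to $\cC_{\ell_j}$ and has period $\ell_J$. Bounding the supremum of the $p$th powers by their sum and using $F_{j+1}\in\cC_{\ell_{j+1}}$, we obtain
\begin{equation}
\langle F_j^p\rangle\le CL^{-1}\|f_L\|_p^p\,\langle F_{j+1}^p\rangle.\label{cost}
\end{equation}

Given $x$, keep only a term of the supremum with $|x-m\ell_{j+1}|\le\ell_{j+1}$. Lemma~\ref{lem:block} then shows that $\cS_{2\ell_{j+1}^2}F_j\ge cF_{j+1}$. By Proposition~\ref{prop:approx} and Lemma~\ref{lem:class}, a buffer of \eqref{ext} that dominates $F_j$ dominates $cF_{j+1}$ after $\lceil2\ell_{j+1}^2/r\rceil$ steps. The constant $c$ is independent of $L$ and $j$. Hence the solution $y$ started from $F_0$ satisfies
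\[
y_i(T)\ge c^J\ \text{ for all }i,\qquad\text{at a step }T\le CN^2/\log^4N.
\]

Let $u$ solve the Dirichlet problem \eqref{scheme} with the delays selected by $y$, and with initial values $F_0(i)$ at the interior points. The difference $y-u$ solves the same linear recursion. It vanishes initially in the interior and is at most $\|F_0\|_\infty\le\|f_L\|_\infty^J$ at the two boundary points. Let $i_0$ be at distance at least $Nn/4$ from both of them. The function
\[
\|F_0\|_\infty\,\ee^{k^+/T}\,\frac{\cosh((i-i_0)/\sqrt T)}{\cosh(Nn/(4\sqrt T))}
\]
is a supersolution for any delays, because it is nondecreasing in $k$ and $\cosh(T^{-1/2})\le\ee^{1/T}$. Therefore
\[
y_{i_0}(T)-u_{i_0}(T)\le C\|f_L\|_\infty^J\exp(-c\log^2N).
\]
Since $J=O(\log N)$, this is smaller than any power of $1/N$. Thus $u_{i_0}(T)\ge c^J/2$ at $Nn/3$ or more points, once $N$ is large.

Finally, $\|e(0)\|_p^p\le CN\langle F_0^p\rangle$. By \eqref{cost},
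\[
\frac{\|e(T)\|_p^p}{\|e(0)\|_p^p}\ge c\left(\frac{cL}{\|f_L\|_p^p}\right)^J.
\]
We have $J=(1+o(1))\log N/\log L$. By Lemma~\ref{lem:block}, the last expression exceeds $N^{\gamma-\delta}$ for large $N$, provided $L$ was chosen large enough.
\end{proof}

\section{Instability}

We now show that the exponent is positive. Equation \eqref{bar} slows the solution wherever it is decreasing, so a decaying oscillation leaves behind a higher mean level. We multiply oscillations on many scales, as in a Riesz product, so that these gains multiply as well. The profile of each factor is a realization of a Gaussian Fourier series (see \cite{kahane} for such series).

Fix $1<p<\infty$. For a large integer $R$, put
\[
\Lambda\triangleq\log R,\qquad\lambda\triangleq\lceil R\Lambda^4\rceil,\qquad s_1\triangleq\Lambda^2,\qquad s_0\triangleq s_1/\lambda^2.
\]
Let $G$ be a real trigonometric polynomial with period $2\pi$, mean zero, and degree at most $R$. Let $g$ solve $g_s=g_{xx}$ with $g(\cdot,0)=G$, and define
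\[
I(G)\triangleq\int_{s_0}^{s_1}\big\langle(g_s)^-+(1-\Lambda^{-1})g_x^2\big\rangle\,ds.
\]

\begin{lemma}\label{lem:gauss}
As $R\to\infty$, there are such polynomials with $\|G\|_\infty\le\Lambda^2$ and
\begin{equation}
I(G)-\frac p2\langle G^2\rangle\ge\Big(\frac1{8\pi(p-1)}-o(1)\Big)\Lambda.\label{gauss}
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta\triangleq1/(2\sqrt\pi(p-1))$. With independent standard Gaussian variables $\xi_m,\xi_m'$, take
\[
G(x)=\theta\sum_{m=1}^Rm^{-1/2}(\xi_m\cos mx+\xi_m'\sin mx).
\]
Then $\mathbb{E}\,G(x)^2=\theta^2(\Lambda+O(1))$. Uniformly for $\Lambda R^{-2}\le s\le\Lambda^{-1}$, convergence of Riemann sums gives
\[
\mathbb{E}\,g_s^2=\theta^2\sum_{m\le R}m^3\ee^{-2m^2s}=\frac{\theta^2(1+o(1))}{8s^2},\qquad
\mathbb{E}\,g_x^2=\theta^2\sum_{m\le R}m\,\ee^{-2m^2s}=\frac{\theta^2(1+o(1))}{4s}.
\]
Since $g_s$ is a centered Gaussian variable, $\mathbb{E}(g_s)^-=(1+o(1))\theta/(4\sqrt\pi s)$. This range of $s$ lies in $[s_0,s_1]$ and has logarithmic length $(2-o(1))\Lambda$. The expectation of the left side of \eqref{gauss} is therefore at least
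\[
\Big(\frac{\theta}{2\sqrt\pi}+\frac{\theta^2}2-\frac{p\theta^2}2-o(1)\Big)\Lambda=\Big(\frac1{8\pi(p-1)}-o(1)\Big)\Lambda.
\]

By Bernstein's inequality $\|G'\|_\infty\le R\|G\|_\infty$, the norm $\|G\|_\infty$ is at most twice the maximum of $|G|$ over $7R$ equally spaced points. Hence $\mathbf{Pr}(\|G\|_\infty>\Lambda^2)\le14R\exp(-c_p\Lambda^3)$. The left side of \eqref{gauss} has second moment $R^{O(1)}$. By the Cauchy--Schwarz inequality, discarding this event changes its expectation by $o(1)$. Some remaining realization satisfies \eqref{gauss}.
\end{proof}

From now on, $R$ is large and $G$ is given by Lemma~\ref{lem:gauss}. The next lemma computes the gain from one scale in the presence of all the others.

\begin{lemma}\label{lem:gain}
There is $C_1$, depending only on $R$ and $G$, with the following property. Let $0<\epsilon\le\min(1,\nu)$, let $\mathcal{L}\subset\mathbb{Z}$ be a finite set containing $0$, and put $\phi(x,s)\triangleq\sum_{l\in\mathcal{L}}g(\lambda^{-l}x,\lambda^{-2l}s)$. Then
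\[
\cS_{s_1-s_0}\,\ee^{\epsilon\phi(\cdot,s_0)}\ge\ee^{\epsilon\phi(\cdot,s_1)+\mu},\qquad\mu\triangleq\epsilon^2(I(G)-3)-C_1\epsilon^3.
\]
\end{lemma}

\begin{proof}
Bernstein's inequality and the maximum principle give the first two of the bounds below. The Fourier expansion gives the third:
\begin{equation}
|g_x|\le R\Lambda^2,\qquad|g_s|\le R^2\Lambda^2,\qquad|g|+|g_x|+|g_s|\le6R^3\Lambda^2\ee^{-s}.\label{gb}
\end{equation}
Let $v\triangleq\phi-g$ and $s\ge s_0$. The terms with $l\ge1$ contribute at most $2\Lambda^{-2}$ to $|v_x|$ and at most $2\Lambda^{-6}$ to $|v_s|$. The terms with $l\le-1$ contribute to each at most
\[
6R^3\Lambda^2\sum_{m\ge1}\lambda^{2m}\exp(-\Lambda^2\lambda^{2m-2}),
\]
which is smaller than any power of $1/R$. Hence, for large $R$,
\begin{equation}
|v_s|+\Lambda v_x^2\le1/s_1\qquad\text{for }s\ge s_0.\label{rest}
\end{equation}

Take a smooth function $\vartheta:\mathbb{R}\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $a\triangleq\vartheta(-s_1g_s)$, so that $-ag_s\ge(g_s)^--1/s_1$. Let $z$ be the periodic solution of
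\[
z_s=z_{xx}+\psi,\qquad z(\cdot,s_0)=0,\qquad\psi\triangleq-ag_s+(1-\Lambda^{-1})g_x^2-1/s_1.
\]
Then $\langle z(\cdot,s_1)\rangle\ge I(G)-2$.

We bound the oscillation of $z(\cdot,s_1)$ by Duhamel's formula. For $s\le s_1/2$, the source is $R^{O(1)}$, and the remaining heat flow reduces its oscillation by a factor $O(\ee^{-s_1/2})$. For $s\ge s_1/2$, its oscillation is already at most $R^{O(1)}\ee^{-s_1/2}$ by \eqref{gb}. Since $s_1=\log^2R$, it follows for large $R$ that
\begin{equation}
\min_xz(x,s_1)\ge I(G)-3.\label{zmin}
\end{equation}

Now set $H\triangleq\epsilon\phi+\epsilon^2z-B\epsilon^3(s-s_0)$ with a constant $B\geq0$. Using $\phi_s=\phi_{xx}$, we find
\[
(1+\epsilon a)H_s-H_{xx}-H_x^2\le\epsilon^2(\psi+a\phi_s-\phi_x^2)+\epsilon^3(az_s-2\phi_xz_x-B).
\]
We have $\phi_x^2\ge(1-\Lambda^{-1})g_x^2-\Lambda v_x^2$. By \eqref{rest}, the first bracket on the right is nonpositive. Since $|\phi_x|\le R\Lambda^2+1$, the second is nonpositive on $[s_0,s_1]$ for some $B$ depending only on $R$ and $G$.

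As $1\le1+\epsilon a\le\kappa$, the function $\ee^H$ is a bounded subsolution of \eqref{bar}. Comparison and \eqref{zmin} prove the claim with $C_1=Bs_1$.
\end{proof}

\begin{theorem}\label{thm:low}
For every $1<p<\infty$ and $0<\delta<1$, there is $\epsilon_0=\epsilon_0(p,\delta)>0$ such that
\[
\gamma_p(\nu)\ge(1-\delta)\,\frac{p}{p-1}\,\frac{\min(\nu,\epsilon_0)^2}{8\pi}\qquad\text{for all }\nu>0.
\]
In particular, $\gamma_p(\nu)>0$ for all $1\le p<\infty$ and $\nu>0$.
\end{theorem}

\begin{proof}
Let $0<\epsilon\le\min(1,\nu)$ and $J\ge1$. Define
\[
\Phi(x,t)\triangleq\sum_{j=1}^Jg(\lambda^{-j}x,\lambda^{-2j}t),\qquad f\triangleq\ee^{\epsilon\Phi(\cdot,0)},\qquad t_j\triangleq s_1\lambda^{2j}.
\]
By \eqref{gb}, $f\in\cC_1$ and $|\Phi(\cdot,t_J)|\le1$. We claim that
\[
\cS_{t_j}f\ge\exp\big(\epsilon\Phi(\cdot,t_j)+j\mu\big),\qquad0\le j\le J.
\]
For $j=0$, this holds because $\ee^{\epsilon\Phi}$ is a subsolution of the heat equation. The step from $j-1$ to $j$ is Lemma~\ref{lem:gain}, applied in the variables $(\lambda^{-j}x,\lambda^{-2j}t)$ with $\mathcal{L}=\{1-j,\dots,J-j\}$. Thus, for $L\triangleq\Lambda\lambda^J$,
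\begin{equation}
\cS_{L^2}f\ge\ee^{J\mu-1}.\label{out}
\end{equation}

Next we estimate the initial data. For some $C_2=C_2(p,G)$,
\[
\ee^{p\epsilon G}\le Q\triangleq1+p\epsilon G+\tfrac12p^2\epsilon^2G^2+C_2\epsilon^3.
\]
The trigonometric polynomial $Q$ has degree at most $2R<\lambda$. A relation $\sum_jm_j\lambda^{-j}=0$ with integers $|m_j|<\lambda$ forces every $m_j$ to vanish. Consequently,
\[
\langle f^p\rangle\le\Big\langle\prod_{j=1}^JQ(\lambda^{-j}\cdot)\Big\rangle=\langle Q\rangle^J\le\exp\Big(J\big(\tfrac12p^2\epsilon^2\langle G^2\rangle+C_2\epsilon^3\big)\Big).
\]
The period $2\pi\lambda^J$ of $f$ is at most $L$, so $f^p*\omega_L\le\ee\,\langle f^p\rangle$. Insert this and \eqref{out} into \eqref{defA}, and let $J\to\infty$. The result is
\[
\gamma_p(\nu)\ge\frac{p\epsilon^2\big(I(G)-\frac p2\langle G^2\rangle-3\big)-(pC_1+C_2)\epsilon^3}{\log\lambda}.
\]

We have $\log\lambda=(1+o(1))\Lambda$. By \eqref{gauss}, we can fix $R$ so that the coefficient of $\epsilon^2$ is at least $(1-\delta/2)p/(8\pi(p-1))$. Then choose $\epsilon_0\le1$ small enough to absorb the cubic term, and take $\epsilon=\min(\nu,\epsilon_0)$. The choices of $R$, $G$, and $\epsilon_0$ do not depend on $\nu$.

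Positivity for $p=1$ follows from \eqref{mono} and Theorem~\ref{thm:exp}.
\end{proof}

\begin{remark}
On a fixed physical interval with $r,q,n$ fixed, the time step is of order $N^{-2}$. The amplification in Theorem~\ref{thm:exp} therefore occurs within a physical time that tends to zero. Under arbitrary switching, the scheme is thus Lax--Richtmyer stable in $\ell^p$ if and only if $p=\infty$. No fixed positive mesh ratio changes this.
\end{remark}

\begin{remark}\label{rem:large}
Large delays can be handled with known results on \eqref{bar} \cite{kpv,at}; see also \cite[Section 1]{az}. There is an exponent $\beta_\nu\ge1/(2\kappa)$, with $\beta_\nu\to0$ as $\nu\to\infty$, such that $\cS_tf(0)$ has order $t^{-\beta_\nu}$ for every nonzero, continuous, compactly supported $f\ge0$. Placing such a function below $\ee^{-|x|}\in\cC_1$ in \eqref{defA} gives $\gamma_p(\nu)\ge1-2p\beta_\nu$. Hence $\gamma_p(\nu)\to1$ as $\nu\to\infty$. For $\nu\le p-1$, however, $1-2p\beta_\nu\le0$, so this point-source bound cannot replace Theorem~\ref{thm:low}.
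\end{remark}

\section{Upper Bound}

By Theorem~\ref{thm:exp}, one estimate for \eqref{bar} bounds the exponent for all switching sequences. We use a quadratic Lyapunov functional in which the gradient has a weight that grows with time.

\begin{theorem}\label{thm:up}
For all $2\le p<\infty$ and $\nu>0$,
\[
\gamma_p(\nu)\le\frac{(\sqrt{1+\nu}-1)^2}{2\sqrt{1+\nu}}\le\frac{\nu^2}{8}.
\]
\end{theorem}

\begin{proof}
By \eqref{mono} and Theorem~\ref{thm:exp}, it suffices to treat $p=2$. Take $f_L$ from Lemma~\ref{lem:block}, and put $w(\cdot,t)\triangleq\cS_tf_L$. Then $bw_t=w_{xx}$ with $b(x,t)\in\{1,\kappa\}$. For $t\ge1$, define
\[
V(t)\triangleq\sqrt\kappa\,\|w\|_2^2+2t\,\|w_x\|_2^2.
\]
Lemma~\ref{lem:class} gives $|w_x|\le w\le8^{t+1}f_L$, so $V(1)\le C\|f_L\|_2^2$ with $C$ independent of $L$. Together with F2, it also shows that $w_t$ and $w_{xx}$ decay exponentially in $x$, locally uniformly in $t\ge1$. Integration by parts is therefore valid. Applied directly, and then to difference quotients in $t$, it gives
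\[
\|w_x\|_2^2=-\int bww_t\,dx,\qquad\frac{d}{dt}\|w_x\|_2^2=-2\int bw_t^2\,dx.
\]
Completing the square, we obtain
\[
V'(t)=\int\big(2(\sqrt\kappa-b)ww_t-4tbw_t^2\big)dx\le\int\frac{(\sqrt\kappa-b)^2}{4tb}\,w^2dx.
\]
Both values of $b$ give $(\sqrt\kappa-b)^2/b=(\sqrt\kappa-1)^2$. With $\Gamma\triangleq(\sqrt\kappa-1)^2/(2\sqrt\kappa)$, we thus have $V'\le\Gamma V/(2t)$. Lemma~\ref{lem:block} now yields
\[
cL\le V(2L^2)\le CL^{\Gamma}\|f_L\|_2^2\le L^{\Gamma+1-\gamma_2(\nu)+o(1)}.
\]
Hence $\gamma_2(\nu)\le\Gamma$. Finally, $\sqrt\kappa-1\le\nu/2$ gives $\Gamma\le\nu^2/8$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:low} and~\ref{thm:up} together give
\[
\frac1{4\pi}\le\liminf_{\nu\to0}\frac{\gamma_2(\nu)}{\nu^2}\le\limsup_{\nu\to0}\frac{\gamma_2(\nu)}{\nu^2}\le\frac18.
\]
This covers both ways of making $\nu$ small: reducing the time step, and assigning more grid points to each PE.
\end{remark}

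\section{Example}

The simulation in \cite{lbg} uses $r=1/2$, $q=3$, and $n=1$, so $\nu=2$. If the delays are constant or i.i.d.\ in time, Proposition~\ref{prop:iid} bounds the mean-square amplification by $3$ for every $N$. Under arbitrary switching, the amplification is $N^{\gamma_2(2)+o(1)}$, where
\[
0<\gamma_2(2)\le\frac{2}{\sqrt3}-1<0.155.
\]
It is therefore unbounded, although its exponent is well below the value $1$ supplied by the maximum principle. With $n=100$ and the same $r$ and $q$, we have $\nu=0.02$ and $0<\gamma_2\le5\times10^{-5}$. Large subdomains make the growth extremely slow, but they do not remove it. These exponents describe the limit $N\to\infty$ and are not numerical predictions for a given $N$.

\section{Conclusions}

For the asynchronous explicit scheme for the one-dimensional heat equation, arbitrary bounded delays amplify every $\ell^p$ norm with $p<\infty$ by a power of the number of PEs. Constant and i.i.d.\ delays do not reveal this growth. For each $p$, the exponent depends only on $\nu=2r(q-1)/n$, and in the Euclidean case it is determined within a factor $\pi/2$ as $\nu\to0$. We have not found the exact value of $\gamma_2(\nu)$. The proofs use the nonnegativity of the stencil, so they do not apply to asynchrony-tolerant schemes that extrapolate delayed data.

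\end{document}
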